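# Temporal Steiner Network on Multigraphs Is NP-Hard to Approximate Within Ω(n/log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Temporal Steiner Network problem of Khodaverdian, Weitz, Wu and Yosef, each of $k$ demands must be connected inside one of $T$ frames of an $n$-vertex graph. They settled its approximability for fixed $k$ and asked what happens in terms of $n$ and $T$.

When parallel edges are allowed, we show that the problem is NP-hard to approximate within $n/(16\log_2 n)$, even on instances of size at most $2^{n^\delta}$, for every fixed $0<\delta<1$. This is tight up to a constant factor: a randomized algorithm achieves $O(n/\log n)$ whenever $k\le 2^{n^\delta}$. For multigraph instances of size polynomial in $n$, we prove NP-hardness within $n^{1/2-\epsilon}$, without using the PCP theorem. All results hold for undirected and for directed graphs.

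On simple graphs the algorithm still applies, and the flow relaxation has a matching integrality gap. There we obtain NP-hardness only within $n^c$, for some $c>0$.

## 1 Introduction

A temporal network is bought once and used at many times, and only some of its edges are available at each time. Khodaverdian, Weitz, Wu and Yosef [10] introduced the corresponding Steiner problem to model protein interaction networks. For a fixed number $k$ of demands, they showed that the ratio $k$ of the shortest-paths heuristic cannot be improved. In this paper the demands far outnumber the vertices, and we ask how much the small vertex set helps. We first review the relevant work.

**Algorithms in terms of $n$.** Solving the frames separately gives ratio $2T$ in undirected graphs. In directed graphs it gives the $O(n^{4/5+\epsilon}T)$ bound of [10], which becomes $O(n^{2/3+\epsilon}T)$ with the algorithm of Berman et al. [3]. The second open question of [10] asks for a better guarantee in $n$ and $T$. It also asks whether there is a lower bound of $\Omega(T\cdot 2^{\log^{1-\epsilon}n})$.

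**Hardness in terms of $n$.** The directed problem inherits the $2^{\log^{1-\epsilon}n}$ hardness of Directed Steiner Network, which assumes that NP has no quasipolynomial algorithms [7]. It also inherits recent lower bounds for Directed Steiner Tree [2, 9]. In particular, Hajiaghayi and Yun [9] exclude effective $n^{o(1)}$ ratios unless FPT = W[1]. For the related problems Red-Blue Set Cover and Minimum Monotone Satisfying Assignment, polynomial lower bounds have been derived from average-case conjectures; see [4]. None of these results gives NP-hardness within a fixed power of $n$.

We study the following problem.

> **$k$-Temporal Steiner Network ($k$-TSN)**
>
> **Input:**
> 1. An undirected multigraph $\mathcal G=(V,E)$ with $n=|V|$ and weights $w(e)\ge0$, and *frames* $G_t=(V,E_t)$ with $E_t\subseteq E$, for $t\in[T]$.
> 2. A set of $k$ demands $(a,b,t)\in V\times V\times[T]$.
>
> **Output:** A minimum-weight $S\subseteq E$ such that $S\cap E_t$ contains an $a$–$b$ path for every demand $(a,b,t)$.

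The directed version is $k$-DTSN. The *size* of an instance is $n+|E|+T+k$.

The formulation in [10] has no parallel edges. Subdividing them preserves $k$ and $T$ but increases $n$, so the distinction matters here. We state which model each result concerns.

### 1.1 Our Results

In Section 3 we prove a nearly linear lower bound.

**Theorem 1.1 (Main Theorem).** *Fix $0<\delta<1$. On multigraphs, $k$-TSN and $k$-DTSN are NP-hard to approximate within $n/(16\log_2 n)$, even for instances of size at most $2^{n^\delta}$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, no polynomial-time algorithm achieves this ratio even for instances of size $n^{O(\log n)}$. For $k$-DTSN, both statements hold on acyclic graphs.*

The size restriction is essential to the meaning of the theorem. Parallel edges between two vertices already encode Set Cover, but that yields a gap of only $O(\log k)=O(n^\delta)$.

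We next restrict the size to a polynomial.

**Theorem 1.2.** *For every $\epsilon>0$ there is a constant $C$ such that, on multigraph instances of size at most $n^C$ with weights in $\{0,1\}$, $k$-TSN and acyclic $k$-DTSN are NP-hard to approximate within $n^{1/2-\epsilon}$.*

Taking $\epsilon=1/4$ and subdividing every edge gives the following.

**Corollary 1.3.** *There is a constant $c>0$ such that both problems are NP-hard to approximate within $n^c$ on simple graphs.*

In Section 4 we match Theorem 1.1 by rounding the relaxation of the flow-based integer program of [10].

**Theorem 1.4.** *On simple graphs and on multigraphs, $k$-TSN and $k$-DTSN have a randomized algorithm, running in expected polynomial time, whose ratio against the flow relaxation is*
$$O\!\left(\frac{n}{\log(2+n/\log 2k)}+\log 2k\right).$$
*For fixed $\delta<1$ and $k\le2^{n^\delta}$, this is $O(n/\log n)$.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio for multigraphs with $k\le 2^{n^\delta}$ is $\Theta(n/\log n)$. Since $k\le n^2T$, the ratio in Theorem 1.4 is always $O(n+\log T)$. The lower bound asked about in [10] therefore cannot hold in the range $T\ge n$, even for simple graphs.

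Finally, this relaxation cannot do better on simple graphs.

**Theorem 1.5.** *For infinitely many $n$, the flow relaxation has integrality gap at least $n/(4\log_2 n)$ on simple graphs with $k\le n^2$, both undirected and directed acyclic.*

**Origins of the techniques.** Like the reduction in [10], the proof of Theorem 1.1 exploits the gap between agreement of all provers and agreement of any two. This idea is due to Feige [8], and we use it in a list form close to that of Moshkovitz [14]. Our addition is to hash the provers' answers onto few vertices, differently in each frame.

Theorem 1.2 uses the polynomial identity behind square span programs [5] and a standard list-recovery count. Marx [13] earlier used hashing to separate the elements of a sparse solution to a monotone problem. Reed–Solomon tables with short lists also underlie a PCP-free polynomial gap for the closest vector problem [15].

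The $O(n+\log k)$ part of Theorem 1.4 is the usual union bound over cuts, in the spirit of [3]. Saving the logarithm requires a different analysis.

## 2 Preliminaries

**Definition 2.1 (Label Cover).** An instance consists of a bipartite graph $(L,R,\mathcal E)$ without isolated vertices, labels $\Sigma$, colors $C$, and a map $\pi_e:\Sigma\to C$ for each edge. An assignment $\sigma$ gives labels to $L$ and colors to $R$. It *satisfies* $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges that one assignment satisfies. The size $N$ includes the tables of the maps.

**Theorem 2.2.**

1. *(Dinur and Steurer [6].) For every constant $c$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $(\log N)^{-c}$.*
2. *(PCP theorem [1] and parallel repetition [16].) For every $t\ge1$, a formula of size $N_0$ can be transformed in time $N_0^{O(t)}$ into an instance that has value $1$ if the formula is satisfiable, and value at most $2^{-t}$ otherwise.*

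**Definition 2.3 (Flow relaxation).** Minimize $\sum_e w(e)x_e$ over $x\ge0$, subject to the following: for every demand $(a,b,t)$, the frame $G_t$ supports a unit $a$–$b$ flow under capacities $x$.

This linear program has polynomial size.

Every instance we construct has a common source $a$, a common sink $b$, and one demand per frame. Its vertices lie in consecutive layers, and directing the edges from $a$ toward $b$ makes it acyclic. Our cheap solutions use directed paths, and our lower bounds allow undirected paths. Each argument therefore covers both problems.

## 3 Hardness in Terms of the Number of Vertices

### 3.1 Overview of the Reduction

The reduction in [10] gives each combination of labels its own strand, and so uses many vertices. We keep only $W$ strands, and each frame hashes the colors onto them. A satisfying assignment sends every prover to the same strand. If instead the provers' lists have no color in common, each list opens a different random set of strands. With $O(\log W)$ provers, these sets must have constant density before any strand is open from end to end.

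We use the following building blocks, over an abelian group $Y$ of order $W$.

- A *layer* has two vertices $p_y,q_y$ for each *slot* $y\in Y$.
- A *contact edge* joins $p_y$ to $q_y$ and has positive weight.
- A frame gives each layer a *shift* $\rho\in Y$. Slot $y$ then represents the *state* $y-\rho$.
- A *wire* is a zero-weight edge between consecutive layers, or at $a$ or $b$. Each frame selects its wires according to states.

The shifts prevent a solution from concentrating its purchases on one strand. The next example shows the counting argument without Label Cover. In place of contact edges, its layers contain complete bipartite graphs.

**Example 3.1.** Let $W=2^s\ge2$, $Y=\mathbb F_2^s$ and $\ell=s+1$. Take vertices $a$, $b$, and $p_{j,y},q_{j,y}$ for $j\in[\ell]$ and $y\in Y$. Then
$$n=2\ell W+2\le 2W\log_2 n.\tag{1}$$
Join $p_{j,y}$ to $q_{j,y'}$ by a unit-weight edge, for all $j,y,y'$.

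A frame is specified by shifts $\rho_j,\rho_j'\in Y$ for $j\in[\ell]$. It consists of the $W$ internally disjoint strands
$$a,\ p_{1,y+\rho_1},\ q_{1,y+\rho'_1},\ p_{2,y+\rho_2},\ \dots,\ q_{\ell,y+\rho'_\ell},\ b\qquad(y\in Y),$$
where the edges outside the layers are wires.

Suppose that a solution has $m_j$ unit edges in layer $j$, with $\sum_jm_j\le \ell W^2/2$. Choose the shifts independently and uniformly. By the AM–GM inequality, the expected number of strands contained in the solution is at most
$$W\prod_{j=1}^{\ell}\frac{m_j}{W^2}\le W2^{-\ell}=\frac12.\tag{2}$$
So the solution fails in at least half of the frames.

### 3.2 Nearly Linear Inapproximability

**Lemma 3.2.** *Let $W=2^s$ be sufficiently large, and let $\ell=s+1$. From a Label Cover instance of size $N$ one can construct, in time $N^{O(1)}2^{O(s^2)}$, a temporal multigraph instance on $2\ell W+2$ vertices and a number $K$ with the following properties.*

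- *(YES instance) If the value is $1$, some solution has cost $K$.*
- *(NO instance) If the value is at most $W^{-5}$, every solution has cost greater than $KW/8$.*

*Proof.* Use the vertices of Example 3.1. For each $j\in[\ell]$, $u\in L$, $\alpha\in\Sigma$ and $y\in Y$, create a contact edge $(j,u,\alpha,y)$ from $p_{j,y}$ to $q_{j,y}$, of weight $\deg(u)$. Put
$$K=\ell W|\mathcal E|,\qquad \Lambda=\ell W^2/2.$$

There is one frame for every choice of the following three objects.

1. *A star.* Fix a prime $\nu$ between $\max(|\mathcal E|,\ell)$ and twice that number. Choose $v\in R$ and $\beta_0,\beta_1\in\mathbb F_\nu$. Number the edges at $v$ from zero, and let $e_j=(u_j,v)$ be the edge numbered $((\beta_0+j\beta_1)\bmod\nu)\bmod\deg(v)$. For random $\beta_0,\beta_1$, the edges $e_1,\dots,e_\ell$ are pairwise independent. Each takes any given value with probability at most $2/\deg(v)$.

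2. *A hash function $h=h''\circ h':C\to Y$.* Let $s'=\lceil2\log_2\Lambda\rceil+1$. Identify $C$ with a subset of the smallest binary field of order at least $\max(|C|,2^{s'})$. The map $h'$ multiplies by a chosen field element and keeps the first $s'$ bits. The map $h''$ evaluates a chosen polynomial of degree less than $\ell$ over $\mathbb F_{2^{s'}}$ and keeps the first $s$ bits. A random $h'$ identifies two given colors with probability $2^{-s'}$. A random $h''$ has uniform, $\ell$-wise independent values.

3. *Shifts* $\rho_1,\dots,\rho_\ell\in Y$.

The frame contains the contact edges
$$\bigl(j,\ u_j,\ \alpha,\ h(\pi_{e_j}(\alpha))+\rho_j\bigr)\qquad(j\in[\ell],\ \alpha\in\Sigma).$$
For every $y$ it also contains the wires from $a$ to $p_{1,y}$, from $q_{j,y+\rho_j}$ to $p_{j+1,y+\rho_{j+1}}$ for $j<\ell$, and from $q_{\ell,y}$ to $b$. A simple $a$–$b$ path therefore keeps the same state in every layer. The number of frames is $N^{O(1)}2^{O(s^2)}$.

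Suppose first that $\sigma$ satisfies every edge. Buy all wires and all edges $(j,u,\sigma(u),y)$, at cost $K$. In a frame whose star is centered at $v$, the strand with state $h(\sigma(v))$ is complete.

Now suppose that the value is at most $W^{-5}$, and let $S$ have cost at most $KW/8$. We will find a frame in which $S$ fails. Let $m_{j,u}$ be the number of edges $(j,u,\cdot,\cdot)$ in $S$, and let $A_{j,u}$ be the set of their labels.

Choose a random star, with $v$ drawn in proportion to its degree. Then
$$\mathbb E\sum_j m_{j,u_j}\le\frac{2\,w(S)}{|\mathcal E|}\le\frac\Lambda2.$$
So $\sum_jm_{j,u_j}\le\Lambda$ with probability at least $1/2$.

Fix $j\ne j'$. Draw $v$ as before, and draw two independent uniform edges $e=(u,v)$ and $e'=(u',v)$ at $v$. Let $\theta$ be the probability that
$$|A_{j,u}|\le\Lambda,\qquad |A_{j',u'}|\le\Lambda,\qquad \pi_e(A_{j,u})\cap\pi_{e'}(A_{j',u'})\ne\emptyset.$$
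Give each $u\in L$ a random label from $A_{j,u}$. Independently, color each $v\in R$ by choosing a random edge $(u',v)$ and projecting a random label from $A_{j',u'}$. Make an arbitrary choice whenever a list is empty. This assignment satisfies an expected fraction of at least $\theta/\Lambda^2$ of the edges. Hence $\theta\le\Lambda^2W^{-5}$.

For the pair $(e_j,e_{j'})$ of a random star, the same event has probability at most $4\theta$. Summing over unordered pairs gives at most
$$2\ell^2\Lambda^2W^{-5}=\frac{\ell^4}{2W}<\frac12.$$
We can therefore fix a star for which $\sum_jm_{j,u_j}\le\Lambda$ and the color sets $\pi_{e_j}(A_{j,u_j})$ are pairwise disjoint. These sets contain at most $\Lambda$ colors in total. Since $2^{s'}>\Lambda^2$, we can also fix an $h'$ that is injective on their union.

Finally, choose $h''$ and the shifts at random. The strand with state $y$ is complete only if $S$ contains edges $(j,u_j,\alpha_j,y_j)$, one for each $j$, such that
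$$h(\pi_{e_j}(\alpha_j))=y\quad\text{and}\quad y_j=y+\rho_j.$$
For any fixed tuple of such edges, the $\ell$ colors have distinct images under $h'$. The equations thus hold with probability $W^{-2\ell}$. As in (2), the expected number of complete strands is at most $W\prod_j(m_{j,u_j}/W^2)\le1/2$. Some frame has none, so $S$ is infeasible. ∎

*Proof of Theorem 1.1.* By (1), the gap in Lemma 3.2 is at least $n/(16\log_2n)$.

For the first statement, let $W$ be the least power of two that is at least $(\log N)^{2/\delta}$. Apply Theorem 2.2(1) with $c=11/\delta$, so that the soundness is at most $W^{-5}$ for large $N$. The reduction takes polynomial time, and its output has size $N^{O(1)}\le2^{n^\delta}$.

For the second statement, let $W=2^s$ be the least power of two that is at least $N_0$, and apply Theorem 2.2(2) with $t=5s$. The running time and the output size are $N_0^{O(\log N_0)}=n^{O(\log n)}$. ∎

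### 3.3 Inapproximability for Polynomial Size

To obtain polynomial size from Lemma 3.2, one would need Label Cover with polynomially small soundness, as in the Projection Games Conjecture [14]. We prove Theorem 1.2 by a different reduction.

A path now builds an entire NP witness, one digit at a time. Its contact edges record evaluations of the partial witness over a large field, while its vertices remember only short hashes of those evaluations. A cheap solution is correlated with only a few partial witnesses. We show that, in a random frame, a path is unlikely ever to leave this short list, and that no member of the list is likely to pass the final test. The full proof is in Appendix A.

## 4 A Matching Algorithm

### 4.1 Rounding the Flow Relaxation

Let $x$ be an optimal solution of the flow relaxation, and let $g>0$ be a parameter. Give every edge an independent exponential random variable $\xi_e$ of mean one, and buy $e$ if $\xi_e<gx_e$. The expected cost is at most $g\sum_e w(e)x_e$.

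**Lemma 4.1.** *If $g\le2n$, then a given demand is unsatisfied with probability at most*
$$\exp\!\left(-\frac{g^2e^{-2n/g}}{8n}\right).$$

*Proof.* We may assume that $a\ne b$. Let $f\le x$ be a unit $a$–$b$ flow in the demand's frame. After cancelling cycles, its support is a directed acyclic graph. In particular, it uses each undirected edge in at most one direction. For each vertex $v\neq a$ of the support, let $f_v$ be its inflow and put
$$d_v=\frac{f_v}{f_v+1/g}\ \ge\ e^{-1/(gf_v)}.$$

We push a random *mass* through the support in topological order. An arc $e$ leaving $a$ has mass $m_e=f_e$. When $v$ is processed, let $m_v$ be the total mass of its incoming arcs. We say that $v$ *fires* if $\xi_e<gm_e$ for some incoming arc $e$. These variables have not been examined before, so the conditional probability of firing is $r_v=1-e^{-gm_v}$.

If $v$ fires, it outputs mass $d_vm_v/r_v$, divided among its outgoing arcs in proportion to $f$. Otherwise it outputs zero.

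Since $z/(1-e^{-z})\le z+1$, the output is at most $d_v(m_v+1/g)$. By induction, $m_e\le f_e$ for every arc. It follows that every vertex that fires is reachable from $a$ along purchased edges. We bound the probability that $b$ does not fire.

Consider the random walk that leaves each vertex along an arc chosen in proportion to $f$. Let $c_v\le1$ be the expected product of the factors $d_u$ along such a walk from $v$ to $b$, including both ends. Define
$$\Phi=\sum m_ec_v,$$
summed over the arcs $e=(u,v)$ for which $u$ is $a$ or has been processed, and $v$ has not. Once $b$ is processed, let $\Phi$ be its output.

The walk from $a$ visits $v$ with probability $f_v$. By Jensen's inequality, the initial value $\mu\le1$ of $\Phi$ satisfies
$$\mu\ge\exp\Bigl(-\sum_v f_v\cdot\frac1{gf_v}\Bigr)\ge e^{-n/g}.$$

Processing $v$ decreases $g\Phi$ by $c_vX$. Here $X=0$ if $m_v=0$. Otherwise, with $z=gm_v$,
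$$X=\begin{cases}z&\text{with probability }e^{-z},\\ -z/(e^z-1)&\text{with probability }1-e^{-z}.\end{cases}$$
The mean of $X$ is zero, and its second value lies in $[-1,0]$. We use the inequality $e^u\le1+u+\frac12u^2e^{\max(u,0)}$. For $0\le\theta\le1/2$, conditionally on the past,
$$\mathbb E\,e^{\theta c_vX}\le1+\frac{\theta^2}2\bigl(z^2e^{-z/2}+1\bigr)\le e^{2\theta^2},$$
because $z^2e^{-z/2}\le16/e^2<3$.

There are fewer than $n$ steps. If $b$ does not fire, the total decrease of $g\Phi$ is $g\mu$. By Markov's inequality, this has probability at most $\exp(2\theta^2n-\theta g\mu)$. Taking $\theta=g\mu/(4n)\le1/2$ proves the lemma. ∎

*Proof of Theorem 1.4.* Put $D=n/\ln 4k$.

If $D\ge e^6$, take $g=4n/\ln D$. By Lemma 4.1, each demand fails with probability at most
$$\exp\Bigl(-\frac{2\sqrt D}{\ln^2D}\,\ln4k\Bigr)\le\frac1{4k}.$$

If $D<e^6$, take $g=n+\ln4k=O(\log 2k)$. A demand has at most $2^n$ cuts, each of capacity at least one. It therefore fails with probability at most $2^ne^{-g}\le1/(4k)$.

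In both cases, with probability at least $1/4$, the purchased set is feasible and costs at most $2g\sum_ew(e)x_e$. Repeat the sampling until this happens. ∎

### 4.2 The Integrality Gap on Simple Graphs

*Proof of Theorem 1.5.* In Example 3.1, sample $\ell W^2+1\le n^2$ frames independently. There are $2^{\ell W^2}$ sets of unit edges. By (2), each set of cost at most $\ell W^2/2$, together with all wires, satisfies all the sampled frames with probability at most $2^{-\ell W^2-1}$. So for some sample the optimum exceeds $\ell W^2/2$.

Give every unit edge capacity $1/W$ and every wire capacity one. Each frame can then send $1/W$ along each of its strands, and the cost is $\ell W$. The underlying graph is simple, and by (1) the gap exceeds $W/2\ge n/(4\log_2n)$. ∎

## 5 Discussion

Our hardness result matches the algorithm only when the number of parallel edges is superpolynomial in $n$. For polynomial size, the analysis in Appendix A stops at $n^{1/2}$. It must exclude hash collisions between pairs of purchased edges, which requires the number of states to exceed the square of the gap.

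**Open Question 5.1.** Is it NP-hard to achieve ratio $n^{1-\epsilon}$ on multigraph instances of polynomial size?

For simple graphs we have not determined the right exponent. By Theorem 1.5, an $o(n/\log n)$ guarantee would need a stronger lower bound on the optimum than the flow relaxation provides.

**Open Question 5.2.** On simple graphs with polynomially many frames, does $k$-TSN or $k$-DTSN have an $O(n^{1-c})$-approximation for some $c>0$?

## Appendix A. Inapproximability for Polynomial Size

Here we prove Theorem 1.2. We use the Loomis–Whitney inequality [11] in the following form. Let $\tau_1,\dots,\tau_r$ be independent and uniform on a finite set. Suppose that the $j$-th of $r$ events does not depend on $\tau_j$ and has probability at most $\eta$. Then all $r$ events occur together with probability at most $\eta^{r/(r-1)}$.

### A.1 Encoding the Witness

We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-hard [12]. Take a variable $\chi_v\in\mathbb F_5$ for each vertex. Let $\lambda_1,\dots,\lambda_d$ list the affine forms $\chi_v$ for the vertices and $\chi_u+\chi_v+\chi_w-1$ for the triples. The hypergraph is 2-colorable exactly when some $\chi$ puts every form in $\{0,1\}$.

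Fix an integer $r\ge7$, and assume that $d$ is large in terms of $r$. Let $P=5^s$ be the least power of five that is at least $d^2$. Let $\mathbb F$ be the field of order $Q=P^{7r^2}$.

Choose distinct $\omega_1,\dots,\omega_d\in\mathbb F$, and put $Z(\tau)=\prod_i(\tau-\omega_i)$. Let $A_\chi$ be the polynomial of degree less than $d$ with $A_\chi(\omega_i)=\lambda_i(\chi)$ for all $i$.

Let $\mathcal X$ be the set of pairs $x=(A_\chi,B)$, where $B$ is any polynomial over $\mathbb F$ of degree less than $d$. This is an affine space over $\mathbb F_5$, so we can write
$$\mathcal X=x_0+\operatorname{span}_{\mathbb F_5}(c_1,\dots,c_m),\qquad m\le d(1+7r^2s)\le P.$$
The *neighbors* of $x$ are the at most $5m$ elements $x+\beta c_i$ with $\beta\in\mathbb F_5$ and $i\in[m]$. They include $x$ itself.

Write $x(\tau)=(A_\chi(\tau),B(\tau))\in\mathbb F^2$. Call a pair $(z',z'')\in\mathbb F^2$ *valid at $\tau$* if $z'^2-z'=Z(\tau)z''$. The polynomial $Z$ divides $A_\chi^2-A_\chi$ exactly when $\chi$ is a solution. Counting roots gives three facts.

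- Two distinct elements of $\mathcal X$ agree at fewer than $d$ points.
- In a YES instance, there is an $x\in\mathcal X$ such that $x(\tau)$ is valid at every $\tau$.
- In a NO instance, for every $x\in\mathcal X$, the value $x(\tau)$ is valid at fewer than $2d$ points $\tau$.

### A.2 The Reduction

Let $Y=(\mathbb F_5^s)^r$ and $W=P^r$. Create a layer $(i,j)$ over $Y$ for each $i\in[m]$ and $j\in[r]$. The layers $(i,1),\dots,(i,r)$ form *block $i$*. Including $a$ and $b$, there are $n=2mrW+2$ vertices.

In slot $y$ of layer $(i,j)$, create a unit-weight contact edge for each *record* $(\tau_l,z_l)_{l\in[r]\setminus\{j\}}$, where $\tau_l\in\mathbb F$ and $z_l\in\mathbb F^2$. In block $m$, allow only records in which every $z_l$ is valid at $\tau_l$. We call $j$ the *type* of the edge.

Identify $\mathbb F^2$, as a vector space over $\mathbb F_5$, with the field of order $Q^2$. Let $\mathcal H$ consist of the maps that multiply by an element of this field and keep the first $s$ digits. They are $\mathbb F_5$-linear, and a random one sends a given nonzero vector to zero with probability $1/P$.

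There is one frame for each choice of points $\tau\in\mathbb F^r$, hash functions $h\in\mathcal H^r$ and shifts $\rho\in Y^r$. Layer $(i,j)$ has shift $\rho_j$. On pairs of polynomials, define the $\mathbb F_5$-linear map
$$\varphi(x)=\bigl(h_1(x(\tau_1)),\dots,h_r(x(\tau_r))\bigr)\in Y.$$
The frame contains the following edges.

- A contact edge of type $j$ is present if its points are the frame's points $(\tau_l)_{l\ne j}$, and the state $\sigma$ of its slot satisfies $\sigma_l=h_l(z_l)$ for all $l\ne j$.
- Within a block, a wire joins the $q$-vertex of each state to the $p$-vertex of the same state in the next layer.
- For $i\ge2$, wires join the last $q$-vertex of state $\sigma$ in block $i-1$ to the first $p$-vertices of the states $\sigma+\beta\varphi(c_i)$ in block $i$, for $\beta\in\mathbb F_5$.
- Wires join $a$ to the first $p$-vertices of the states $\varphi(x_0+\beta c_1)$ in block $1$. They also join every last $q$-vertex of block $m$ to $b$.

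The instance has size $P^{O(r^3)}$, which is polynomial in both $d$ and $n$. Put
$$K=mrQ^{r-1}W,\qquad g=\left\lfloor\frac{P^{(r-1)/2}}{100m^2r^3}\right\rfloor.$$
For large $d$ we have $g\ge P^{(r-7)/2}$ and $n\le P^{r+2}$.

**Lemma A.1.** *A YES instance has a solution of cost $K$.*

*Proof.* Let $x_0+\sum_i\beta_ic_i$ be valid everywhere, and let $x^{(i)}=x_0+\sum_{i'\le i}\beta_{i'}c_{i'}$. Buy all wires. In every slot of layer $(i,j)$, and for every choice of points, buy the edge with $z_l=x^{(i)}(\tau_l)$ for all $l\neq j$. In any frame, a directed path can then cross block $i$ in state $\varphi(x^{(i)})$, for $i=1,\dots,m$. ∎

### A.3 Soundness

**Lemma A.2.** *In a NO instance, every solution has cost greater than $gK$.*

*Proof.* Let $S$ be a set of at most $gK$ contact edges. We show that $S$, even with all wires, fails in some frame. All probabilities refer to a uniformly random frame. Put
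$$\Lambda=10gmrW,\qquad\Gamma=100mr^2\Lambda\le P^{2r},\qquad\eta=\Gamma^{-(r-1)}.$$

Let $S_j(\tau)$ be the set of edges of $S$ that have type $j$ and points $(\tau_l)_{l\ne j}$. This set does not depend on $\tau_j$, and
$$\mathbb E\sum_j|S_j(\tau)|=|S|/Q^{r-1}\le\Lambda/10.$$
Delete from $S$ every such set with more than $\Lambda$ edges. The deletion affects a random frame with probability at most $1/10$. From now on, $|S_j(\tau)|\le\Lambda$ for all $j$ and $\tau$.

An edge of type $j$ *touches* $x\in\mathcal X$ if $z_l=x(\tau_l)$ for at least one $l\ne j$. Call $x$ *heavy* if, for some $j$, it is touched by an edge of $S_j(\tau)$ with probability at least $\eta$.

**Claim A.3.** *Let $\mathcal C$ consist of the neighbors of $x_0$ and the neighbors of all heavy elements. Then $|\mathcal C|\le\Gamma^r/10$.*

*Proof of Claim A.3.* Put $M=2r\Lambda/\eta\le P^{2r^2}$. Suppose that $M$ distinct elements are heavy for the same $j$. The expected number of them touched by $S_j(\tau)$ is then at least $2r\Lambda$.

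Except with probability $rM^2d/Q$, they take distinct values at each point $\tau_l$. In that case each edge touches at most $r$ of them. The same expectation is therefore at most $r\Lambda+rM^3d/Q<2r\Lambda$, a contradiction.

So the heavy elements and $x_0$ number at most $rM$ in total, and $|\mathcal C|\le5mrM=\Gamma^r/10$. ∎

The set $\mathcal C$ depends on $S$ but not on the frame.

An edge *carries* $x$ if it is present in the frame and its state is $\varphi(x)$. It carries $x$ *falsely* if, in addition, it does not touch $x$. Fix $\tau$, an edge of $S_j(\tau)$, and $x$. We need two observations.

- Given $h$, the edge carries $x$ with probability at most $1/W$ over the choice of $\rho_j$.
- A false carry also requires $h_l(z_l-x(\tau_l))=0$ for $r-1$ nonzero differences, one for each $l\ne j$. This has probability $P^{-(r-1)}$.

We now bound four bad events.

**(B1)** *Some $\tau_l$ fails to separate two elements of $\mathcal C$, or $x(\tau_l)$ is valid at $\tau_l$ for some $x\in\mathcal C$ and some $l$.* This has probability at most $r(|\mathcal C|^2+2|\mathcal C|)d/Q\le1/10$.

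**(B2)** *Some non-heavy $x\in\mathcal C$ is touched by $S_j(\tau)$ for every $j$.* By Loomis–Whitney, this has probability at most $|\mathcal C|\,\eta^{r/(r-1)}\le1/10$.

**(B3)** *An edge of $S$ falsely carries a neighbor of $x_0$.* This has probability at most
$$\frac{5m\cdot r\Lambda}{WP^{r-1}}=\frac{50gm^2r^2}{P^{r-1}}\le\frac1{10}.$$

**(B4)** *Event (B1) does not occur, an edge $e\in S$ both touches and carries some $x\in\mathcal C$, and an edge $e'\in S$ of a different type falsely carries a neighbor of $x$.*

To bound (B4), fix $\tau$ outside (B1). There are at most $r\Lambda$ choices for $e$, and each touches at most $r$ elements of $\mathcal C$. There are at most $5m$ choices for the neighbor and $r\Lambda$ for $e'$. The two edges use independent shifts, so (B4) has probability at most
$$\frac{5mr(r\Lambda)^2}{W^2P^{r-1}}=\frac{500g^2m^3r^5}{P^{r-1}}\le\frac1{10}.$$

Hence there is a frame that is unaffected by the deletion and avoids (B1)–(B4). Suppose that $S$ and the wires give a simple $a$–$b$ path in this frame.

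Within one block, the vertices of a given state form a chain through $r$ contact layers, and the internal vertices of the chain have no other neighbors. The path therefore crosses a sequence of whole chains, each in either direction. The last of these chains lies in block $m$.

Between two consecutive chains, the path uses only wires between one pair of adjacent blocks. Together these wires change the state by a multiple of a single $\varphi(c_i)$. So there are $x_1,x_2,\ldots\in\mathcal X$ such that each $x_u$ is a neighbor of $x_{u-1}$ and the $u$-th chain has state $\varphi(x_u)$. All $r$ contact edges of that chain carry $x_u$.

We show by induction that $x_u\in\mathcal C$, that all $r$ of these edges touch $x_u$, and that $x_u$ is heavy.

First, $x_u\in\mathcal C$, because $x_{u-1}$ is $x_0$ or is heavy. Next, suppose that an edge $e'$ of the chain does not touch $x_u$. If $u=1$, then (B3) occurs. If $u>1$, take an edge $e$ of the previous chain whose type differs from that of $e'$. It touches and carries $x_{u-1}\in\mathcal C$, so (B4) occurs. Thus edges of all $r$ types touch $x_u$. Since (B2) does not occur, $x_u$ is heavy. This completes the induction.

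For the last chain, $x_u\in\mathcal C$ is touched by an edge of block $m$, and the record of that edge is valid in every coordinate. So $x_u(\tau_l)$ is valid at $\tau_l$ for some $l$. This is event (B1), a contradiction. ∎

*Proof of Theorem 1.2.* By Lemmas A.1 and A.2, it is NP-hard to approximate within
$$g\ge n^{(r-7)/(2(r+2))}.$$
The exponent exceeds $1/2-\epsilon$ once $r$ is a large enough constant, and the instance has size $n^{O(r^2)}$. ∎
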